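# Dimension-Free Bounds on the Volume Radius of Detuned LQR Terminal Sets under Ellipsoidal Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study model predictive control (MPC) of a stabilizable linear system with $n$ states, $m$ controls and positive definite quadratic weights. The terminal cost and terminal set are taken from a linear quadratic regulator (LQR) whose control weight has been rescaled. Suppose that the state and control constraints are sublevel sets of their respective weights. For an explicit rescaling, we prove that the terminal set is within a factor $O(\sqrt{\Lambda(m+\Lambda)})$, in volume radius, of the set of all states from which any controller can satisfy the constraints. Here the volume radius is the $n$-th root of the volume, $\Lambda=1+\ln q$, and $q$ is the mean of $|1-\lambda|/(1-|\lambda|)$ over the closed-loop poles $\lambda$ of the regulator. The factor has no other dependence on $n$ or on the problem data. Constraints of other shapes cost an extra factor that measures their distance from a sublevel set. The order of the bound is attained when $m=1$ and when $q=1$, and no such bound holds for set inclusion.

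## 1. Introduction

Model predictive control (MPC) replaces an infinite horizon problem by a short one that ends with a terminal cost and a terminal constraint (Mayne et al., 2000). The usual terminal set is the maximal admissible set (Gilbert and Tan, 1991) of the linear quadratic regulator (LQR). When the horizon is short compared with the time constants of the system, this set largely decides where MPC can be used.

Li et al. (2022) found that the closed-loop cost of MPC is insensitive to the terminal cost. They proposed to spend this freedom on feasibility, by computing the terminal ingredients with the control weight multiplied by a large number $\zeta$. In their two-dimensional example the volume of the terminal set grew, and the feasible region became practically maximal. They gave no guarantee for this effect. In this work we ask how much of the largest possible region the design retains, in their measure of size, for systems of any order.

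Increasing the control weight is a classical way to avoid saturation (Wredenhagen and Bélanger, 1994). With control constraints only, low gain Riccati designs cover any bounded set if the system has no eigenvalue outside the unit circle (Lin et al., 1996). Hu and Lin (2001) treat exponentially unstable systems, with semiglobal results for two unstable modes. Terminal sets can also be enlarged by polyhedral computation (Johansson and Taghavian, 2024; Mulagaleti et al., 2026). The maximal control invariant set can be approximated by set iterations (Rungger and Tabuada, 2016), while computing it exactly is coNP-hard (Villanueva and Houska, 2026). We are not aware of a published bound, uniform in the number of states, that compares it with the admissible set of an LQR.

The difficulty is that the LQR minimizes a sum of squares, whereas constraints concern peak values. The classical comparison between the two, due to Boyd and Doyle (1987), loses a factor proportional to the order of the system. We show that such a loss does occur in some directions of the state space. However, for a given number of controls and a given damping, it does not occur in the volume radius.

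The contributions are as follows:

1. We bound the volume radius lost by the LQR under a constraint on its own stage cost, using only the number of controls and the damping of the closed loop.
2. We deduce a guarantee for the design of Li et al. (2022) at every horizon, together with a rule for choosing $\zeta$ under matched ellipsoidal constraints.
3. We show by examples that the dependence on each of the two parameters has the right order.

## 2. Volume Bound for the Linear Quadratic Problem

### 2.1 Preliminaries

Consider the system and stage cost
$$x_{t+1}=Ax_t+Bu_t,\qquad g(x,u)=x'Qx+u'Ru,$$
with $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$. Throughout, $Q>0$, $R>0$, and $(A,B)$ is stabilizable. Let $K^*$ be the positive definite solution of the Riccati equation, $L^*$ the optimal gain, and $\Phi=A+BL^*$. We compare the bounded symmetric convex sets
$$\mathcal C=\{x_0\mid \text{some trajectory from }x_0\text{ has }g(x_t,u_t)\le1\text{ for all }t\},$$
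$$\mathcal S=\{x_0\mid g(\Phi^tx_0,L^*\Phi^tx_0)\le1\text{ for all }t\}\subset\mathcal C.$$

With $\lambda_1,\dots,\lambda_n$ the eigenvalues of $\Phi$, define
$$q=\frac1n\sum_{k=1}^n\frac{|1-\lambda_k|}{1-|\lambda_k|},\quad \Lambda=1+\ln q,\quad r=\sqrt{m+\Lambda},\quad \kappa=r\sqrt\Lambda. \tag{1}$$
Each term of the sum is at least one, and equals one for a pole in $[0,1)$. For a sampled continuous-time pole, it is at most the reciprocal of the damping ratio, whatever the sampling period.

We write $\operatorname{vr}(\Omega)=\operatorname{vol}(\Omega)^{1/n}$ for the volume radius. The Euclidean, induced and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. The notation $a\lesssim b$ means $a\le cb$ with an *absolute* constant $c$. Our main result is the following.

**Proposition 1.** *There is an absolute constant $c$ such that $\mathcal C$ is covered by at most $c^n$ translates of $c\kappa\mathcal S$. Moreover, every convex set $\Omega=-\Omega\subset\mathcal C$ satisfies*
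$$\operatorname{vr}(\Omega)\lesssim\kappa\operatorname{vr}(\Omega\cap\mathcal S). \tag{2}$$
*In particular, $\operatorname{vr}(\mathcal C)\lesssim\kappa\operatorname{vr}(\mathcal S)$.*

The proof occupies the rest of this section. An admissible trajectory differs from the LQR trajectory through an $m$-dimensional signal. On a suitable clock, the large part of this signal behaves like a walk with $O(n/m)$ steps, which can be recorded with $O(n)$ bits. A further $O(n)$ bits then determine the LQR trajectory up to a uniform error of order $\kappa$.

We choose state coordinates in which $K^*=I$. For any trajectory, put
$$v_t=(Q^{1/2}x_t,\,R^{1/2}u_t),\qquad w_t=(R+B'B)^{1/2}(u_t-L^*x_t).$$
Completion of squares gives $|x_{t+1}|^2+|v_t|^2=|x_t|^2+|w_t|^2$. Hence
$$\begin{bmatrix}x_{t+1}\\v_t\end{bmatrix}=\begin{bmatrix}\Phi&E\\C&D\end{bmatrix}\begin{bmatrix}x_t\\w_t\end{bmatrix},\qquad
\begin{bmatrix}x_t\\w_t\end{bmatrix}=\begin{bmatrix}\Phi'&C'\\E'&D'\end{bmatrix}\begin{bmatrix}x_{t+1}\\v_t\end{bmatrix}, \tag{3}$$
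where the first matrix is an isometry and the second is its transpose. In particular, $\Phi'\Phi+C'C=I$ and $\Phi\Phi'+EE'\le I$.

If $v$ is bounded, then so are $x$ and $w$, and
$$x_k=\sum_{s\ge0}\Phi'^sC'v_{k+s}. \tag{4}$$
We identify a bounded trajectory with its sequence $v$. The LQR trajectory with the same initial state is $y_t=C\Phi^tx_0$. Thus $x_0\in\mathcal S$ if and only if $\sup_t|y_t|\le1$.

### 2.2 Time Scales of the Closed Loop

Define the nonincreasing sequences
$$p_t=\|C\Phi^t\|_F^2=\|\Phi^t\|_F^2-\|\Phi^{t+1}\|_F^2,\qquad b_t=\|\Phi^t(I-\Phi)\|.$$
Then $\sum_tp_t=n$ and $\|\Phi^tE\|_F^2\le\min\{m,p_t\}$.

**Lemma 2.**

(a) *$p_t-p_{t+1}\le p_{\lfloor t/2\rfloor}^2$.*

(b) *For $s\ge\tau\ge1$, we have $\sum_{a<\tau}\|C\Phi^a\Phi'^s\|_F^2\le\tau p_{s-\tau}$.*

(c) *$\sum_tb_t\lesssim qn$.*

*Proof.* (a) Let $Z=(I-\Phi\Phi')^{1/2}$. Then $\|\Phi^aZ\|_F^2=p_a$ and $p_t-p_{t+1}=\|C\Phi^tZ\|_F^2\le p_{t-a}p_a$. Take $a=\lfloor t/2\rfloor$.

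(b) Let $X=\Phi'^{\,s-\tau}$ and $Y=\Phi^\tau\Phi'^\tau$. The sum telescopes to
$$\operatorname{tr}X'(Y-Y^2)X\le\operatorname{tr}X'(I-Y)X=p_{s-\tau}+\dots+p_{s-1}.$$

Part (c) is proved in Appendix A. ∎

The next lemma provides a clock whose total length is of order $n$, however slow the closed loop is.

**Lemma 3.** *There is a positive sequence $\rho$ such that, with $\nu_t=(t+1)\rho_t$ and $N=\sum_t\rho_t$,*
$$\Big(\frac{s+1}{t+1}\Big)^2\le\frac{\rho_t}{\rho_s}\le\Big(\frac{s+1}{t+1}\Big)^{1/2}\quad\text{for }s\le t, \tag{5}$$
$$n\lesssim N\lesssim n,\qquad p_t\lesssim\rho_t\min\{1,\nu_t^3\},\qquad b_t\lesssim q\rho_t. \tag{6}$$

*Proof.* Put $\mu_j=2^jp_{2^j-1}$ for $j\ge0$. By monotonicity, $\sum_j\mu_j\le2n$. Summing Lemma 2(a) over $2^{j+1}-1\le t\le2^{j+2}-2$ gives
$$\mu_{j+1}\le\tfrac12\mu_{j+2}+4\mu_j^2.$$
For $0<\alpha\le1$, the sum $\sum_j\mu_j^\alpha$ is finite by stability. Subadditivity of the $\alpha$-th power therefore yields
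$$(1-2^{-\alpha})\sum_j\mu_j^\alpha\le\mu_0^\alpha+4^\alpha\sum_j\mu_j^{2\alpha}.$$
Taking $\alpha=1/2$ and then $\alpha=1/4$ gives $\sum_j\mu_j^{1/4}\lesssim n$.

Let $d_j=\mu_j+\mu_j^{1/4}+2^jb_{2^j-1}/q$. By the above and Lemma 2(c), $\sum_jd_j\lesssim n$. Define
$$\rho_t=\sum_jd_j2^{-j}\phi\big(2^{-j}(t+1)\big),\qquad\phi(z)=\min\{z^{-1/2},z^{-2}\}.$$
Each summand satisfies the comparisons in (5), and so does the sum. Since $\phi$ is decreasing with integral $3$, we have $N\le3\sum_jd_j$.

If $2^j\le t+1<2^{j+1}$, then $\rho_t\ge2^{-j}d_j/4$. This gives $p_t\le4\rho_t$, $b_t\le4q\rho_t$ and $(t+1)p_t\lesssim\nu_t^4$, which imply (6). ∎

By (5), $\rho$ changes by a bounded factor when $t+1$ does. We use this without further comment.

For an integer $\tau\ge1$, let $\Delta(\tau)=\{\tau,2\tau,4\tau,\dots\}$. Along this set $\rho$ decreases at least geometrically. Given $h\ge1$, put $\beta_s=\min\{1,qh\rho_s\}$. Then
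$$\|\Phi^s(I-\Phi^h)\|\lesssim\beta_s,\qquad
\sum_{s\in\Delta(\tau)}\beta_s^2\lesssim\ln(2+qh\rho_\tau),\qquad
\sum_{s\in\Delta(\tau)}\frac{\beta_s^2}{\rho_s}\lesssim qh. \tag{7}$$
The first bound holds because the norm is at most $\min\{2,hb_s\}$. The other two follow by splitting the sums where $qh\rho_s$ crosses one.

### 2.3 Bounds on the Increments of a Trajectory

Let $\mathcal V$ be any finite-dimensional space of bounded trajectories. We equip it with the two Euclidean norms
$$\|v\|_\rho^2=\sum_t\rho_t|v_t|^2,\qquad\|v\|_*^2=\|v\|_\rho^2+r^{-2}\|w\|_\rho^2.$$
Quantities such as $x_t$ and $y_t$ are linear maps on $\mathcal V$. We denote their Hilbert–Schmidt norms with respect to these two norms by $[\![\cdot]\!]$ and $[\![\cdot]\!]_*$. Then $[\![\cdot]\!]_*\le[\![\cdot]\!]$, and
$$\Big[\!\!\Big[\sum_sG_sv_s\Big]\!\!\Big]^2\le\sum_s\frac{\|G_s\|_F^2}{\rho_s},\qquad
\Big[\!\!\Big[\sum_sG_sw_s\Big]\!\!\Big]_*^2\le r^2\sum_s\frac{\|G_s\|_F^2}{\rho_s}. \tag{8}$$

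For every matrix $G$ with $n$ columns,
$$\sum_{a\ge s}\|G\Phi'^aC'\|_F^2=\|G\Phi'^s\|_F^2,\qquad\sum_{a\ge0}\|G\Phi^aE\|_F^2\le\|G\|_F^2.$$
Combining these relations with (3), (4) and (8), we obtain
$$[\![G(x_k-\Phi'^hx_{k+h})]\!]^2\le\frac{\|G\|_F^2}{\rho_{k+h}},\qquad
[\![G(x_k-\Phi^kx_0)]\!]_*^2\le\frac{r^2\|G\|_F^2}{\rho_k}. \tag{9}$$
Grouping the terms of (4) dyadically also gives, for $\tau\ge\max\{k,1\}$,
$$[\![Gx_k]\!]^2\lesssim\frac{\|G\|_F^2}{\rho_\tau}+\sum_{s\in\Delta(\tau)}\frac{\|G\Phi'^s\|_F^2}{\rho_s}. \tag{10}$$

We now split $w_t$ into the contributions of the near and the distant future. Let $I_j=\{t\mid2^j\le t+1<2^{j+1}\}$. For $t\in I_j$, put $e(t)=2^{j+2}$ and
$$\gamma_t=E'\Phi'^{\,e(t)-t-1}x_{e(t)}=\sum_{s\ge e(t)}E'\Phi'^{\,s-t-1}C'v_s,\qquad\eta_t=w_t-\gamma_t.$$
We also set $\gamma_\infty=0$ and $e(\infty)=\infty$.

**Lemma 4.**

(a) *$\sum_{t\in I_j}|\eta_t|^2\le2^{j+2}\sup_s|v_s|^2$.*

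(b) *If $t<\bar t\le\infty$ and $\sum_{t<s<\bar t}\rho_s\le m$, then $[\![\gamma_t-\gamma_{\bar t}]\!]\lesssim r$.*

*Proof.* (a) On $I_j$, the sequence $\eta$ is the output of the backward recursion in (3), started from the zero state at time $2^{j+2}$. The matrix of that recursion is a contraction.

(b) Let $t\in I_j$. First consider the terms of $\gamma_t$ with $e(t)\le s<e(\bar t)$. By (6) and (8), those with $2^i\le s<2^{i+1}$ contribute to the squared norm at most
$$\frac{p_{2^{i-1}}}{\rho_{2^{i+1}}}\lesssim\min\{1,\nu_{2^i}\}\lesssim\min\Big\{1,\sum_{s\in I_{i-2}}\rho_s\Big\}.$$
Except for $i=j+2$, the block $I_{i-2}$ lies strictly between $t$ and $\bar t$. The total is therefore $\lesssim1+m$. This settles the case $\bar t=\infty$.

For finite $\bar t$, put $h=\bar t-t$ and $\tau=e(\bar t)$. The rest of $\gamma_t-\gamma_{\bar t}$ is $Gx_\tau$, where
$$G=E'\Phi'^{\,\tau-\bar t-1}(\Phi'^h-I).$$
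Here $\|G\|_F^2\le4p_{\tau/2}\lesssim\rho_\tau$. Splitting $\Phi'^s$ into two equal powers gives $\|G\Phi'^s\|_F^2\lesssim\min\{m,\rho_s\}\beta_s^2$ for $s\in\Delta(\tau)$.

Now apply (10). The terms with $\rho_s>m$ are bounded by a geometric series with sum $\lesssim1$. The other terms have $h\rho_s\le(h-1)\rho_{\bar t}+m\le2m$. By (7), their sum is $\lesssim\ln(2+2qm)\lesssim r^2$. ∎

We need two bounds for the LQR trajectory. The first is logarithmic in $q$. The second is polynomial in $q$, but tends to zero on short intervals.

**Lemma 5.**

(a) *If $1\le h\le t$ and $h\rho_t\le m$, then $[\![y_t-y_{t+h}]\!]_*\lesssim r$.*

(b) *If $t<\bar t<\infty$ and $\sum_{t\le s<\bar t}\rho_s\le\delta\le1$, then $[\![y_t-y_{\bar t}]\!]_*\lesssim r\sqrt q\,\delta^{1/4}$.*

*Proof.* For $0\le k\le t$ and any $h\ge1$,
$$\begin{aligned}y_t-y_{t+h}=C\Phi^{t-k}\big[&(\Phi^kx_0-x_k)+(x_k-\Phi'^hx_{k+h})\\&+(x_{k+h}-\Phi^{k+h}x_0)+(\Phi'^h-I)x_{k+h}\big].\end{aligned}\tag{11}$$

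(a) Let $k\le t/2$. By (9), the first three terms have squared norms $\lesssim r^2p_{t-k}/\rho_{2t}\lesssim r^2$. To the last term we apply (10) with $\tau=4(t+1)$, and then (7). This gives
$$[\![y_t-y_{t+h}]\!]_*^2\lesssim r^2+\sum_{s\in\Delta(\tau)}\frac{\|C\Phi^{t-k}\Phi'^{\,s/2}\|_F^2}{\rho_s}\,\beta_s^2.$$
The left side does not depend on $k$, so we may average over $0\le k\le t/2$. By Lemma 2(b), the average of the numerator is at most $2p_{s/4}\lesssim\rho_s$. By (7), the averaged sum is $\lesssim\ln(2+qm)\lesssim r^2$.

(b) Take $k=0$ in (11). Using (9), (10) with $\tau=h$, and (7), we obtain
$$[\![y_t-y_{t+h}]\!]_*^2\lesssim p_t\,(r^2/\rho_h+qh). \tag{12}$$
Suppose that $h\le t+1$ and that $[t,t+h)$ has $\rho$-mass at most $\delta$. Then $h\rho_t\lesssim\delta$. By (5) and (6),
$$\frac{p_t}{\rho_h}\lesssim\nu_t^{1/2}\Big(\frac h{t+1}\Big)^{1/2}=(h\rho_t)^{1/2}.$$
Hence the right side of (12) is $\lesssim qr^2\delta^{1/2}$. If moreover $h=t+1$, then $\nu_t\lesssim1$, and the right side is $\lesssim r^2\nu_t^3+q\nu_t^4\lesssim qr^2\nu_t^2$.

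Now pass from $t$ to $\bar t$ by full steps $s\mapsto2s+1$ and at most one shorter step. Since $\nu_s\lesssim\sum_{s\le a\le2s}\rho_a$, the norms of the full steps add up to $\lesssim r\sqrt q\,\delta$. The shorter step has norm $\lesssim r\sqrt q\,\delta^{1/4}$. ∎

### 2.4 Volume Bound via Covering

The following lemma is a form of the known relation between Gaussian measure and covering numbers (Ledoux and Talagrand, 1991; Kuelbs and Li, 1993). Its proof is given in Appendix B.

**Lemma 6.** *Let $\mathcal F$ be a finite subset of the centered ball of radius $\varrho$ in a finite-dimensional Euclidean space. Let $A_i$ be countably many linear maps into Hilbert spaces, with Hilbert–Schmidt norms at most $\sigma_i$, and let $\theta_i\ge3$. Then some subset containing at least the fraction*
$$\exp\Big(-\varrho^2/2-2\sum_ie^{-\theta_i^2/4}\Big)$$
*of $\mathcal F$ satisfies $|A_i(v-\tilde v)|\le2\theta_i\sigma_i$ for all $i$ and all its members $v,\tilde v$.*

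*Proof of Proposition 1.* Take finitely many points of $\mathcal C$, and for each a trajectory with $\sup_t|v_t|\le1$. Let $\mathcal F$ be the set of these trajectories and $\mathcal V$ its span. We show that there are absolute constants $c_0,c_1\ge1$ with the following property: some subset containing at least the fraction $c_0^{-n}$ of $\mathcal F$ has all differences of its initial states in $c_1\kappa\mathcal S$.

*Step 1: recording $\gamma$.* Let $M=\lfloor N/m\rfloor$ and $t_0=\infty$. Define
$$t_i=\max\Big\{t\ \Big|\ \sum_{s\ge t}\rho_s\ge im\Big\},\qquad1\le i\le M.$$
For each time $t$, put $\hat\gamma_t=\gamma_{t_i}$ with $i=\lfloor m^{-1}\sum_{s\ge t}\rho_s\rfloor$. Lemma 4(b) gives
$$[\![\gamma_{t_{i+1}}-\gamma_{t_i}]\!]\lesssim r,\qquad[\![\gamma_t-\hat\gamma_t]\!]\lesssim r. \tag{13}$$

Every $v\in\mathcal F$ has $\|v\|_\rho^2\le N$. Apply Lemma 6, with all $\theta_i=3$, to the $M$ increments in (13) and to the map
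$$v\mapsto\big(\sqrt{\rho_t}\,(\gamma_t-\hat\gamma_t)\big)_{t\ge0},$$
whose Hilbert–Schmidt norm is $\lesssim r\sqrt N$. This retains a fraction $e^{-O(n)}$ of $\mathcal F$.

Subtract one retained trajectory from all the retained ones. Each resulting sequence $(\gamma_{t_i})_{i=0}^M$ starts at $0$ and has steps of length at most some common $l\lesssim r$. If all values at index $i$ lie in a ball of radius $l$, then all values at index $i+1$ lie in a ball of radius $2l$. The latter is covered by $5^m$ balls of radius $l$, and we keep the trajectories in the most populated one. Doing this for every $i$ retains at least the fraction $5^{-mM}\ge5^{-N}$.

Let $\mathcal F_1\subset\mathcal F$ be the set of original trajectories that remain. Every difference $v$ of two of its members satisfies
$$\sup_t|v_t|\le2,\qquad\sup_t|\hat\gamma_t|\lesssim r,\qquad\|\gamma-\hat\gamma\|_\rho^2\lesssim r^2N. \tag{14}$$
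By Lemma 4(a), it also satisfies $\|\eta\|_\rho^2\lesssim N$. Hence $\|w\|_\rho^2\lesssim r^2N$ and $\|v\|_*^2\lesssim N$.

*Step 2: the LQR trajectory at one time.* We claim that for each $t$ there is a linear map $A_t$ on $\mathcal V$ such that
$$[\![A_t]\!]_*\lesssim r,\qquad|y_t-A_tv|\lesssim r\quad\text{whenever }v\text{ satisfies (14)}. \tag{15}$$
Let $h=\min\{t,\lfloor m/\rho_t\rfloor\}$, and let $\bar y$ and $\bar v$ be the averages of $y$ and $v$ over the times $t,\dots,t+h$. Then $|\bar v|\le2$, and Lemma 5(a) gives $[\![y_t-\bar y]\!]_*\lesssim r$.

The sequence $v-y$ is the response of the forward system in (3) to the input $w$ from the zero state. Thus $\bar v-\bar y=Hw$ for a matrix $H$ acting on $(w_0,\dots,w_{t+h})$. The forward system is causal and does not increase energy, so
$$\|H\|^2\le\frac1{h+1},\qquad\|H\|_F^2\le\frac m{h+1}.$$
For the second bound, apply the blocks of $H$ to a unit vector $f\in\mathbb R^m$. The results are successive outputs for the input that equals $f/(h+1)$ at times $0,\dots,h$ and vanishes afterwards. This input has energy $1/(h+1)$.

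If $h=\lfloor m/\rho_t\rfloor$, then $(h+1)\rho_t\ge m$. By (8), $[\![Hw]\!]_*^2\le r^2\|H\|_F^2/\rho_{2t}\lesssim r^2$. We take
$$A_tv=y_t-\bar y-Hw,\qquad\text{so that}\qquad y_t-A_tv=\bar v.$$

Otherwise $h=t$. We take
$$A_tv=y_t-\bar y-H(\gamma-\hat\gamma),\qquad\text{so that}\qquad y_t-A_tv=\bar v-H(\eta+\hat\gamma).$$
By (13), $[\![H(\gamma-\hat\gamma)]\!]^2\lesssim\|H\|^2(2t+1)r^2\lesssim r^2$. By Lemma 4(a) and (14), $\sum_{s\le2t}|\eta_s+\hat\gamma_s|^2\lesssim(t+1)r^2$. This proves (15).

*Step 3: all times at once.* We use a chaining argument. For $i\ge0$, let $\delta_i=q^{-2}16^{-i}$. Partition the times into intervals according to the value of $\lfloor\delta_i^{-1}\sum_{s<t}\rho_s\rfloor$. These partitions are nested, and the $i$-th has $\lesssim nq^216^i$ intervals.

Let $\pi_i(t)$ be the first time in the interval containing $t$. For fixed $t$, we have $\pi_i(t)=t$ for large $i$. Hence
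$$y_t=y_{\pi_0(t)}+\sum_{i\ge0}\big(y_{\pi_{i+1}(t)}-y_{\pi_i(t)}\big). \tag{16}$$
As $t$ varies, the $i$-th summand runs through $\lesssim nq^216^i$ linear maps. By Lemma 5(b), each has $[\![\cdot]\!]_*\lesssim r2^{-i}$.

Apply Lemma 6, in the norm $\|\cdot\|_*$, to $\mathcal F_1$ minus one of its members. For the maps at level $i$, use
$$\theta_i^2=9+4\ln(q^232^i).$$
Include also the $\lesssim nq^2$ maps $A_{\pi_0(t)}$, with the threshold $\theta_0$. The sum in Lemma 6 is $\lesssim n\sum_i2^{-i}$, so a fraction $e^{-O(n)}$ is retained. By (15) and (16), each difference of retained trajectories satisfies
$$\sup_t|y_t|\lesssim r+r\theta_0+r\sum_i2^{-i}\theta_i\lesssim r\sqrt\Lambda=\kappa.$$
This is the property announced at the start of the proof.

It follows that a subset of $\mathcal C$ whose distinct points never differ by an element of $c_1\kappa\mathcal S$ has at most $c_0^n$ points. The translates of $c_1\kappa\mathcal S$ by a maximal such subset cover $\mathcal C$.

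Finally, take a nonempty intersection of $\Omega$ with one translate, and subtract one of its points. The result lies in $2\Omega\cap2c_1\kappa\mathcal S\subset2c_1\kappa(\Omega\cap\mathcal S)$. Adding the volumes gives (2). ∎

## 3. Volume Bounds for the Terminal Set of MPC

Now impose constraints $x_t\in\hat X$ and $u_t\in U$, where both sets are closed and convex and contain the origin in their interiors. Let $J^*$ be the optimal constrained cost. Let $X_\infty$ be the set of states from which the constraints can be satisfied forever. No controller can operate outside $X_\infty$.

For $\zeta>0$, let $K_\zeta$ and $L_\zeta$ be the Riccati solution and the gain for the stage cost
$$g_\zeta(x,u)=x'Qx+\zeta u'Ru.$$
Let $S_\zeta$ be the set of states from which $u=L_\zeta x$ satisfies the constraints forever. Let $\kappa_\zeta$ be given by (1) for the matrix $A+BL_\zeta$.

We consider MPC with horizon $\ell\ge1$, stage cost $g$, terminal set $S_\zeta$ and terminal cost $\max\{1,1/\zeta\}\,x'K_\zeta x$. For $\zeta\ge1$, this is the terminal cost proposed by Li et al. (2022). Denote the feasible region by $X_\ell$ and the closed-loop cost by $J_{\tilde\mu}$.

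Under $L_\zeta$, the set $S_\zeta$ is invariant and the terminal cost decreases by at least $g$. The terminal ingredients therefore lie in the region of decreasing of Li et al. (2022), and their monotonicity bound gives
$$S_\zeta\subset X_\ell\subset X_\infty,\qquad J_{\tilde\mu}\le\max\{\zeta,1/\zeta\}J^*\ \text{ on }S_\zeta.$$
The next result bounds the loss in these inclusions.

**Proposition 7.** *The following hold for every horizon $\ell\ge1$.*

(a) *If $\{g_\zeta\le\alpha\}\subset\hat X\times U\subset\{g_\zeta\le\sigma^2\alpha\}$ for some $\alpha,\sigma>0$, then*
$$\operatorname{vr}(X_\infty)\lesssim\sigma\kappa_\zeta\operatorname{vr}(S_\zeta)\le\sigma\kappa_\zeta\operatorname{vr}(X_\ell).$$

(b) *If $\hat X=\{x'Qx\le a\}$, $U=\{u'Ru\le b\}$ and $\zeta=a/b$, then $\operatorname{vr}(X_\infty)\lesssim\kappa_\zeta\operatorname{vr}(S_\zeta)$.*

(c) *Let $\hat X=\mathbb R^n$ and $U=\{u'Ru\le b\}$. If $\Omega=-\Omega$ is convex and $J^*<\zeta b$ on $\Omega$, then*
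$$\operatorname{vr}(\Omega)\lesssim\kappa_\zeta\operatorname{vr}(\Omega\cap S_\zeta).$$

*Proof.* Form $\mathcal C$ and $\mathcal S$ with $g_\zeta$ in place of $g$.

(a) We have $X_\infty\subset\sigma\sqrt\alpha\,\mathcal C$ and $\sqrt\alpha\,\mathcal S\subset S_\zeta$, so Proposition 1 applies.

(b) This is part (a) with $\alpha=a$ and $\sigma=\sqrt2$.

(c) Each state in $\Omega$ has an admissible trajectory with total cost below $\zeta b$. Along it, $g_\zeta\le2\zeta b$. Thus $\Omega\subset\sqrt{2\zeta b}\,\mathcal C$, while $\sqrt{\zeta b}\,\mathcal S\subset S_\zeta$. By (2),
$$\operatorname{vr}(\Omega)\lesssim\kappa_\zeta\operatorname{vr}(\Omega\cap\sqrt2S_\zeta)\le\sqrt2\kappa_\zeta\operatorname{vr}(\Omega\cap S_\zeta).\qquad∎$$

**Remark 8.** Part (c) covers every stabilizable single-input system with a symmetric saturation, including exponentially unstable ones. Since $S_\zeta$ scales with the constraints, the bounds have a direct meaning. In part (b), for instance, relaxing the constraints by a factor of order $\kappa_\zeta$ lets the terminal set alone match the volume available to the best nonlinear controller. For fixed constraints, the ratio of the volumes themselves can still be exponential in $n$.

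**Remark 9.** The rescaling is necessary. For $x_{t+1}=x_t+u_t$, $Q=R=1$, $|u|\le1$ and $x^2\le a$, the standard terminal set $S_1$ lies in $[-2,2]$, whereas $X_\infty=[-\sqrt a,\sqrt a]$. Part (a) suggests choosing $\zeta$ to minimize $\sigma$. For the double integrator of Li et al. (2022), $\sigma^2=(50+\zeta)/\min\{25,\zeta\}$, which is smallest at $\zeta=25$. This is also where their tabulated volume is largest, although our bound is too coarse to imply that.

## 4. Sharpness Studies

The examples in this section establish the following result. For a stabilizing gain $L$, let $\mathcal S_L$ be defined like $\mathcal S$, with $L$ in place of $L^*$.

**Proposition 10.**

(a) *For every $m$, there is a problem with $q=1$ and $\operatorname{vr}(\mathcal C)\gtrsim\sqrt m\operatorname{vr}(\mathcal S)$.*

(b) *For every $n$, there is a problem with $m=q=1$ and $\mathcal C\not\subset n\mathcal S$.*

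(c) *For every even $n$, there is a problem with $m=1$, $\Lambda\lesssim n$ and $\operatorname{vr}(\mathcal C)\gtrsim n\operatorname{vr}(\mathcal S)$. There is also one with $m=1$, $\Lambda\lesssim n\ln n$ and $\operatorname{vr}(\mathcal C)\gtrsim n\operatorname{vr}(\mathcal S_L)$ for every stabilizing $L$.*

All three examples use $R=I$ and $Q=\epsilon I$ with $\epsilon\le1/n$. Let $a_j=a\,400^{-j}$ for $j\ge1$, where $0<a\le1$. The $j$-th state component obeys
$$\xi_{j,t}=z_j\xi_{j,t+1}+a_ju_{j,t},\qquad|z_j|=1-a_j.$$
Every control sequence with $|u_t|\le1$ then gives a trajectory
$$\xi_{j,t}=\sum_{s\ge0}a_jz_j^su_{j,t+s},$$
along which $|\xi_{j,t}|\le1$ and $g\le2$. Its initial state lies in $\sqrt2\,\mathcal C$.

The windows $W_j=\{s\mid1/20\le a_js<20\}$ are disjoint. The probability weights $a_j(1-a_j)^s$ have mass at least $0.9$ on $W_j$. As $\epsilon\to0$, the LQR poles tend to the reciprocals of the unstable open-loop poles (Kwakernaak and Sivan, 1972, Chapter 6).

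**Example 11 (Number of controls).** Let $n=m$ and $z_j=1-a_j$, with a separate control for each component. Using control $j$ only on $W_j$ shows that $\mathcal C\supset[-\frac12,\frac12]^n$.

The LQR is decoupled. Its poles lie in $(0,1)$, so $q=1$, and stability forces each gain to exceed one. Thus $\mathcal S$ lies in the unit ball, whose volume radius is of order $m^{-1/2}$. This proves (a).

**Example 12 (Set inclusion).** Keep $z_j=1-a_j$, but let all components share one control $u=\sum_jl_j\xi_j$. For small $\epsilon$, the LQR poles are close to the distinct numbers $z_j$. They are therefore real and positive, and $q=1$.

The reciprocals of the closed-loop poles are the zeros of $1-\sum_jl_ja_jz/(z-z_j)$. In the limit $\epsilon\to0$, this function equals $\prod_jz_j(1-z_jz)/(z_j-z)$. Comparing residues gives
$$|l_j|\ge(1+z_j)\prod_{i\ne j}z_i>1.9$$
in the limit, so $|l_j|>1.9$ for small $\epsilon$.

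Choose $u_s=\operatorname{sign}(l_j)/\sqrt2$ on $W_j$ and zero elsewhere. The resulting initial state lies in $\mathcal C$ and has $L^*x_0\ge0.8\cdot1.9\,n/\sqrt2>n$. This proves (b).

**Example 13 (Lightly damped modes).** Let $n=2k$. Take $k$ complex components with $z_j=(1-a_j)e^{-\mathrm i\omega_j}$ and $\omega_j=4^{-j}$, sharing one real control. Let $a\le4^{-k}/100$. For small $\epsilon$, we have $q\le3/a_k$, so $\Lambda\lesssim n+\ln(1/a)$.

A general controller can attend to one mode at a time, whereas a linear feedback responds to all of them at once. The resulting loss is computed in Appendix C, which proves (c).

## 5. Conclusion

We compared the terminal set of a rescaled LQR with the largest region on which the constraints can be satisfied. For ellipsoidal constraints matched to the weights, the ratio of the volume radii is bounded in terms of the number of controls and the logarithm of a closed-loop damping measure. The number of states and the spread of the time constants play no further role.

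The absolute constants have not been optimized. The best joint dependence on $m$ and $\Lambda$ remains open, as does the removal of the factor $\sigma$, which is at least of order $\sqrt n$ when the state constraint is a box.

## References

Boyd, S. and Doyle, J. (1987). Comparison of peak and RMS gains for discrete-time systems. *Systems & Control Letters*, 9, 1–6.

Gilbert, E.G. and Tan, K.T. (1991). Linear systems with state and control constraints: The theory and application of maximal output admissible sets. *IEEE Trans. Automatic Control*, 36, 1008–1020.

Hu, T. and Lin, Z. (2001). *Control Systems with Actuator Saturation*. Birkhäuser.

Johansson, M. and Taghavian, H. (2024). Stable MPC with maximal terminal sets and quadratic terminal costs. arXiv:2406.02760.

Kuelbs, J. and Li, W.V. (1993). Metric entropy and the small ball problem for Gaussian measures. *J. Functional Analysis*, 116, 133–157.

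Kwakernaak, H. and Sivan, R. (1972). *Linear Optimal Control Systems*. Wiley.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Li, Y., Karapetyan, A., Lygeros, J., Johansson, K.H., and Mårtensson, J. (2022). Performance bounds of model predictive control for unconstrained and constrained linear quadratic problems and beyond. arXiv:2211.06187.

Lin, Z., Saberi, A., and Stoorvogel, A.A. (1996). Semiglobal stabilization of linear discrete-time systems subject to input saturation via linear feedback: An ARE-based approach. *IEEE Trans. Automatic Control*, 41, 1203–1207.

Mayne, D.Q., Rawlings, J.B., Rao, C.V., and Scokaert, P.O.M. (2000). Constrained model predictive control: Stability and optimality. *Automatica*, 36, 789–814.

Mulagaleti, S.K., Houska, B., Zanon, M., and Villanueva, M.E. (2026). On piecewise quadratic terminal costs for MPC. arXiv:2605.18510.

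Nehari, Z. (1957). On bounded bilinear forms. *Annals of Mathematics*, 65, 153–162.

Royen, T. (2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East J. Theoretical Statistics*, 48, 139–145.

Rungger, M. and Tabuada, P. (2016). Computing robust controlled invariant sets of linear systems. arXiv:1601.00416.

Villanueva, M.E. and Houska, B. (2026). Verifying control invariance of H-polytopes is coNP-complete. arXiv:2610.36773.

von Neumann, J. (1951). Eine Spektraltheorie für allgemeine Operatoren eines unitären Raumes. *Mathematische Nachrichten*, 4, 258–281.

Wredenhagen, G.F. and Bélanger, P.R. (1994). Piecewise-linear LQ control for systems with input constraints. *Automatica*, 30, 403–416.

## Appendix A. Proof of Lemma 2(c)

We use two classical results.

- By von Neumann (1951), a stable contraction $\Phi$ satisfies $\|f(\Phi)\|\le\sup_{|z|<1}|f(z)|$ for every $f\in H^\infty$.
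- By Nehari (1957), the $L^\infty$ distance from a bounded function $\psi$ on the unit circle to $H^\infty$ equals the norm of the Hankel matrix $[\hat\psi(-1-i-j)]_{i,j\ge0}$.

Let
$$\vartheta(z)=\prod_k\frac{z-\lambda_k}{1-\bar\lambda_kz},\qquad F(z)=(1-z)\vartheta(z)=\sum_sF_sz^s.$$
By the Cayley–Hamilton theorem, $\vartheta(\Phi)=0$. We may therefore subtract any $H^\infty$ multiple of $\vartheta$ from $z^t(1-z)$ before evaluating at $\Phi$. The two results give
$$b_t\le\big\|[F_{t+2+i+j}]_{i,j\ge0}\big\|.$$

In the rest of this appendix, primes denote derivatives. Write $F''(z)=\sum_sG_sz^s$ and $\mathcal M(\varrho)=\max_{|z|=\varrho}|F''(z)|$. Then
$$F_{s+2}=G_s\int_0^1(1-\varrho^2)\varrho^{2s}\,2\varrho\,d\varrho.$$
The Hankel matrix $[G_{t+i+j}\varrho^{t+i+j}]$ has norm at most $\mathcal M(\varrho)$. Multiplying it by $\varrho^t$, and on both sides by $\operatorname{diag}(\varrho^i)$, gives $[G_{t+i+j}\varrho^{2(t+i+j)}]$. Hence
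$$\sum_tb_t\le\int_0^1\frac{2\varrho(1-\varrho^2)}{1-\varrho}\mathcal M(\varrho)\,d\varrho\le4\int_0^1\mathcal M(\varrho)\,d\varrho. \tag{17}$$

Put $a_k=1-|\lambda_k|$, $q_k=|1-\lambda_k|/a_k$, $\varepsilon=1-|z|$ and $d=|1-z|$. We have $|1-\bar\lambda_kz|\ge\max\{a_k,\varepsilon\}$ and $d\le(1+q_k)|1-\bar\lambda_kz|$. Thus
$$|1-\bar\lambda_kz|\gtrsim a_k+\varepsilon+d/q_k.$$
The function $P(s)=\sum_ka_k(a_k+s/q_k)^{-2}$ is decreasing, and $\int_0^\infty P=qn$.

Differentiating the product, and using also Cauchy's estimate $|\vartheta''|\le2/\varepsilon^2$, we obtain
$$|\vartheta'|\lesssim\sum_k\frac{a_k}{(a_k+\varepsilon)^2},\qquad
|\vartheta''|\lesssim\min\{P(d),1/\varepsilon\}^2+\sum_k\frac{a_k}{(a_k+\varepsilon+d/q_k)^3}.$$
Since $|F''|\le d|\vartheta''|+2|\vartheta'|$ and $P$ is decreasing,
$$\mathcal M(1-\varepsilon)\lesssim\int_0^\infty\min\{P(s),1/\varepsilon\}^2\,ds+\sum_k\frac{q_ka_k}{(a_k+\varep silon)^2}.$$
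Now integrate over $\varepsilon>0$. Because $\int_0^\infty\min\{P,1/\varepsilon\}^2d\varepsilon=2P$, the two terms contribute $2qn$ and $qn$. Together with (17), this proves the claim. ∎

## Appendix B. Proof of Lemma 6

Let $\xi$ be a standard Gaussian vector, and let
$$W=\{v\mid|A_iv|\le\theta_i\sigma_i\text{ for all }i\}.$$
The variable $|A_i\xi|^2/\sigma_i^2$ is a combination of squared standard normals with nonnegative coefficients of sum at most one. By convexity,
$$\mathbb E\exp\big(|A_i\xi|^2/(4\sigma_i^2)\big)\le\sqrt2.$$
The $i$-th condition therefore fails with probability at most $\sqrt2e^{-\theta_i^2/4}<0.15$.

The Gaussian correlation inequality (Royen, 2014) states that a centered Gaussian measure of an intersection of closed symmetric convex sets is at least the product of their measures. Hence
$$\mathbb P(\xi\in W)\ge\exp\Big(-2\sum_ie^{-\theta_i^2/4}\Big).$$
By the symmetry of $W$, for each $v\in\mathcal F$,
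$$\mathbb P(\xi\in v+W)=e^{-|v|^2/2}\,\mathbb E\big[\mathbf 1_W(\xi)\cosh\langle v,\xi\rangle\big]\ge e^{-\varrho^2/2}\,\mathbb P(\xi\in W).$$
So some point belongs to $v+W$ for at least the stated fraction of the $v\in\mathcal F$. Any two of these differ by an element of $2W$. ∎

## Appendix C. Proof of Proposition 10(c)

We use the system of Example 13. Let $\mathcal P=\{\xi\in\mathbb C^k\mid|\xi_j|\le1\text{ for all }j\}$.

*The set $\mathcal C$.* Given $c_j\in\mathbb C$, let $f_j(s)=\operatorname{Re}(c_ja_jz_j^s)$. Since $|\cos|\ge\cos^2$,
$$\sum_s|f_j(s)|\ge\frac{|c_j|}2\Big(1-\frac{a_j}{|1-(1-a_j)e^{2\mathrm i\omega_j}|}\Big)\ge0.4|c_j|.$$
At most $0.1|c_j|$ of this sum lies outside $W_j$. Applying the triangle inequality on each window gives
$$\sum_s\Big|\sum_jf_j(s)\Big|\ge0.2\sum_j|c_j|.$$
The left side is the support function of the set of initial states generated by controls with $|u_s|\le1$. That set therefore contains $0.2\,\mathcal P$, and so $\mathcal C\supset\mathcal P/8$.

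*Moderate gains.* Write a stabilizing feedback as $u=\sum_j\operatorname{Re}(l_j\xi_j)$, and put $\|l\|_1=\sum_j|l_j|$. Suppose that
$$a\,4^k\|l\|_1\le1/100. \tag{18}$$
We first show that every $|l_j|\ge1/2$. If $l_j=0$, the $j$-th unstable mode persists. Suppose that $0<|l_j|<1/2$, and consider
$$\chi(z)=1-\sum_i\frac{a_iz}2\Big(\frac{l_i}{z-z_i}+\frac{\bar l_i}{z-\bar z_i}\Big),$$
whose zeros are reciprocals of closed-loop poles. The circle $|z-z_j|=a_j/2$ lies in the unit disc, at distance at least $4^{-k}$ from the other poles of $\chi$. On it, $|\chi-1|\le|l_j|+1/100<1$. By the argument principle it encloses a zero, which contradicts stability.

Now let $\xi_0\in\mathcal S_L$. Its trajectory stays in $\mathcal P$, so
$$|\xi_{j,t}-e^{\mathrm i\omega_jt}\xi_{j,0}|\le2at.$$
Every interval of length $8\pi/(3\omega_j)$ contains one of length $2\pi/(3\omega_j)$ on which
$$\operatorname{Re}(l_je^{\mathrm i\omega_jt}\xi_{j,0})\ge\tfrac12|l_j\xi_{j,0}|.$$
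Nesting such intervals for $j=k,\dots,1$ yields an integer $0\le t\le9\cdot4^k$ at which all these inequalities hold. Since $|u_t|\le1$,
$$\tfrac12\sum_j|l_j\xi_{j,0}|\le1+18a4^k\|l\|_1\le2.$$
Hence $\mathcal S_L\subset\{\sum_j|\xi_j|\le8\}$. This set has volume $(2\pi)^k8^n/n!$, so $\operatorname{vr}(\mathcal S_L)\lesssim1/n$.

*The LQR.* In the coordinates of Section 2,
$$\Phi C'C\Phi'=\Phi\Phi'-(\Phi\Phi')^2\le I-\Phi\Phi'.$$
Therefore $\|C\Phi^{s+1}C'\|_F^2\le p_s-p_{s+1}\le p_{\lfloor s/2\rfloor}^2$ by Lemma 2(a). By (4), $|L^*x_0|\le|y_0|\le2n+1$ on $\mathcal C$, and so $\|l\|_1\le8(2n+1)$.

Choose $a=4^{-k}/(800(2n+1))$. Then (18) holds for $L^*$, and $\Lambda\lesssim n$. This proves the first assertion.

*All linear feedbacks.* Choose instead $a=4^{-k}n^{-n}/100$, so that $\Lambda\lesssim n\ln n$. If (18) fails, then some $|l_j|\ge n^n/k$. Since $\mathcal S_L\subset\mathcal P\cap\{|u_0|\le1\}$, its volume is at most $4k\pi^{k-1}n^{-n}$. Thus $\operatorname{vr}(\mathcal S_L)\lesssim1/n$ in both cases, which proves the second assertion. ∎
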